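# A Short Proof for Universal Online Caching by Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pandurangan and Szpankowski gave a caching algorithm that is told nothing about the source of its requests. They showed that on mixing sources its expected number of page faults is at most $4+O(n^{-\delta})$ times that of the best online algorithm that knows the source. We give a short, self-contained proof of this theorem for the same algorithm. A potential function takes the place of the charging argument, and a union bound with a variance estimate takes the place of the structure theory of markers. The proof gives the better ratio $2+o(1)$ and needs only summable mixing coefficients.

**Keywords:** Caching; Universal Algorithm; Pattern Matching; Mixing Source; Potential Function.

## 1 Introduction

An online algorithm is *universal* for a class of sources if it performs well on each of them without being told which one it faces. In *caching*, requests arrive one at a time from a finite set $\mathcal A$ of pages, and a cache has room for $k<|\mathcal A|$ of them. A request for an absent page is a *fault*. That page must then be loaded, at the price of an eviction if the cache is full. The benchmark is $ON$, the online algorithm that knows the source and minimizes the expected number of faults.

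Pandurangan and Szpankowski [9] built a universal algorithm from the eviction rule of Lund et al. [6] and the pattern matching predictor of Jacquet et al. [3]. Their main theorem bounds its expected cost on $n$ requests from a mixing source by $4+O(n^{-\delta})$ times that of $ON$.

We reprove this theorem in two steps.

1. We pair the pages of the two caches and count the pairs in which the page of $ON$ is needed first. This bounds the algorithm's expected cost by twice that of $ON$, plus twice the accumulated estimation error, plus a constant.
2. We show that the expected estimation error tends to zero. A fixed fraction of a repeated suffix is unlikely to be a rare word, and Chebyshev's inequality controls the counts of words that are not rare.

The ratio therefore is at most $2+o(1)$. In particular it is eventually below $4$, so no rate of convergence has to be proved. Beyond elementary probability we use only the minimax theorem, Poincaré recurrence and Lévy's martingale convergence theorem.

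Section 2 reviews earlier work and the origin of the ideas we use. Section 3 describes the algorithm and carries out the first step. Section 4 states the theorem and completes its proof. Section 5 contains closing remarks.

## 2 Background and Related Work

Karlin et al. [4] studied caching for a known Markov chain. Lund et al. [6] introduced the *dominating distribution* algorithm (DOM), which needs only the probability, for each pair of pages, that one is requested before the other. They proved it $4$-competitive against $ON$ by a charging scheme. Pabbaraju and Vakilian [8] refined the scheme to obtain the factor $2$, and also treated Markov chains learned from a separate sample. Thus the constant $2$ for DOM is theirs. Vakilian [12] showed that it cannot be lowered if an arbitrary dominating distribution may be used.

To our knowledge, the only earlier proof of the universal result is the one in [9]. From [6] it imports the charging lemma. From [3] it imports three facts about the occurrences, or *markers*, of the matched pattern: they are far apart, they are stable under local changes of the string, and the symbols sampled after them again form a mixing sequence. It then bounds the delay after every marker, restricts attention to a class of "favorite" strings, compares the samples with independent ones, and applies a Chernoff bound. Our proof uses none of these steps.

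Several of our ingredients have precedents.

- Wei [13, Proposition 3.1] analyzed caching with predictions through a matching between two caches that respects next request times. Our potential is of this kind. We keep a perfect matching whose evolution does not depend on the future, which lets us take conditional expectations. The page $s_t$ in our proof plays the role of the charged page in [6, 8].
- Lemma 4.1 uses the fact that a repeat, even a self-overlapping one, is determined by its offset and the preceding symbols. This is a known device for bounding match lengths; see [2, Appendix B], and compare [5, 10].
- Fixing the present at time $0$ and applying martingale convergence to a growing past is standard in universal prediction [1, 7]. Second moment bounds for word counts are also standard [11].

## 3 The Caching Algorithm

Let $X_1,X_2,\ldots$ be the requests, and write $X_i^j=X_i\cdots X_j$. The initial caches are arbitrary but fixed. We regard vacant slots as holding distinct dummy pages, which are never requested and are evicted first. The coins of the algorithms are independent of each other and of the requests.

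Write $b\prec_t a$ if the first request for $b$ after time $t$ comes strictly earlier than the first request for $a$ after time $t$. A request that never comes has time $\infty$. With $[\,\cdot\,]$ denoting an indicator, any three pages satisfy

$$[a\prec_t c]\le[a\prec_t b]+[b\prec_t c]. \tag{1}$$

Let $P_t(a,b)=\Pr(b\prec_t a\mid X_1^t)$. Suppose we have nonnegative estimates $\tilde P_t(a,b)$, computed from $X_1^t$, such that

$$\tilde P_t(a,a)=0,\qquad \tilde P_t(a,b)+\tilde P_t(b,a)\le 1. \tag{2}$$

On a fault at time $t$ with full cache $C$, *DOM with estimates $\tilde P$* finds a probability distribution $p_t$ on $C$ that solves the linear program

$$\min z\quad\text{subject to}\quad \sum_{b\in C}\tilde P_t(a,b)\,p_t(b)\le z\quad(a\in C), \tag{3}$$

and evicts a page drawn from $p_t$. The first lemma is due to Lund et al. [6]; we include its proof.

**Lemma 3.1** *The value of (3) is at most $1/2$.*

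**Proof.** By the minimax theorem the value is $\max_q\min_p\sum_{a,b}q(a)\tilde P_t(a,b)p(b)$, where $p$ and $q$ range over distributions on $C$. By (2), the choice $p=q$ makes the sum at most $1/2$. ∎

The next lemma holds for every source. Let

$$\eta_t=\max_{a,b\in\mathcal A}\big(P_t(a,b)-\tilde P_t(a,b)\big)^+ .$$

**Lemma 3.2** *Let $A_n$ and $ON_n$ be the numbers of faults of DOM with estimates $\tilde P$ and of $ON$ on the first $n$ requests. Then*

$$E[A_n]\le 2E[ON_n]+2k+2\sum_{t=1}^nE[\eta_t].$$

**Proof.** We maintain a perfect matching between the two caches, starting from any fixed one. It consists of $k$ pairs $(o,c)$, with $o$ held by $ON$ and $c$ held by DOM. Let $\Phi_t$ be the number of pairs with $o\prec_t c$ after request $t$ has been served.

Consider the request $x=X_t$. For the moment, evaluate all pairs with the order $\prec\;=\;\prec_{t-1}$.

*Move of $ON$.* If $ON$ faults, put $x$ in the place of the page it evicts. One pair changes, so the potential rises by at most $1$. Whether or not $ON$ faults, there is now a pair $(x,s_t)$.

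*Move of DOM.* Let $e_t$ be the page DOM evicts, or let $e_t=x$ if DOM does not fault. If $e_t=s_t$, replace $(x,s_t)$ by $(x,x)$. Otherwise $e_t$ lies in another pair $(o,e_t)$, and we make the replacement

$$(x,s_t),\ (o,e_t)\quad\longrightarrow\quad(x,x),\ (o,s_t).$$

In both cases, using (1) in the second, the potential rises by at most

$$[e_t\prec s_t]-[x\prec s_t].$$

If DOM does not fault, this is $0$. If it faults, then neither $e_t$ nor $s_t$ is $x$, and this equals $[e_t\prec_t s_t]-1$.

Now $x$ occurs only in the pair $(x,x)$, so passing from $\prec_{t-1}$ to $\prec_t$ does not change the potential. Summing over $t$ and using $\Phi_0\le k$ and $\Phi_n\ge0$ gives

$$A_n\le ON_n+k+\sum_{t\le n:\ \text{DOM faults at }t}[e_t\prec_t s_t]. \tag{4}$$

Condition on $X_1^t$ and on all random choices made before $e_t$ is drawn. These determine whether DOM faults. They also determine $s_t$, because the matching was updated without reference to future requests. On a fault with a full cache, $e_t$ is drawn from $p_t$ independently of the future. By Lemma 3.1, the conditional probability of $e_t\prec_t s_t$ is then

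$$\sum_{b\in C}P_t(s_t,b)\,p_t(b)\le\tfrac12+\eta_t .$$

If a dummy page is evicted, the probability is $0$. So the sum in (4) has expectation at most $\frac12E[A_n]+\sum_{t\le n}E[\eta_t]$, and the lemma follows. ∎

The algorithm of [9] obtains its estimates by pattern matching. It has a parameter $\alpha$, taken there in $(1/2,1)$. We allow any fixed $\alpha\in(0,1)$.

**Universal Caching Algorithm** ([9]). On a fault at time $n$ with a full cache:

1. Let $D_n$ be the length of the longest suffix of $X_1^n$ that also occurs earlier in $X_1^n$.
2. Let $M_n$ be the suffix of length $\lceil\alpha D_n\rceil$. Its occurrences in $X_1^n$ are the *markers*, and $K_n$ is their number.
3. For $a\ne b$, let $\tilde P_n(a,b)$ be the fraction of markers after which the rest of $X_1^n$ contains a $b$ with no $a$ before it. Let $\tilde P_n(a,a)=0$.
4. Solve (3) and evict a page drawn from $p_n$.

These estimates satisfy (2). For the analysis, we let Steps 1–3 define $\tilde P_n$ at every time $n$.

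## 4 Main Result and Analysis

As in [9], the source is stationary, every page has positive probability, and the following condition holds.

**Definition 4.1 (Mixing Source)** *A source is mixing with coefficients $\phi(g)\in[0,\infty)$ if, for all $m,g\ge1$, every event $G$ determined by $X_1^m$ and every event $H$ determined by $X_{m+g}^\infty$ satisfy*

$$(1-\phi(g))\Pr(G)\Pr(H)\le\Pr(G\cap H)\le(1+\phi(g))\Pr(G)\Pr(H).$$

In [9], $\phi$ is assumed to decay faster than every inverse polynomial. Summability is enough for us. Constants may depend on the source, on $k$ and on $\alpha$.

**Theorem 4.1** *Suppose that $\sum_g\phi(g)<\infty$, and let $A_n$ be the number of faults of the Universal Caching Algorithm on $n$ requests. Then, as $n\to\infty$,*

$$E[A_n]\le(2+o(1))\,E[ON_n].$$

*In particular, $E[A_n]\le(4+O(n^{-\delta}))\,E[ON_n]$ for every $\delta>0$.*

The last assertion contains Theorem 4.1 of [9]. In view of Lemma 3.2, the main task is to show that $E[\eta_n]\to0$.

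Let $\mu(w)=\Pr(X_1^{|w|}=w)$ and $\kappa=1+\phi(1)$. By Definition 4.1, conditioning on one of two adjacent blocks multiplies probabilities for the other by at most $\kappa$. In particular $\mu(uw)\le\kappa\mu(u)\mu(w)$.

Since $\max_a\mu(a)<1$, we can fix $g_0$ and $\rho<1$ with $\phi(g_0)<1$ and $(1+\phi(g_0))\max_a\mu(a)=\rho^{g_0}$. Keeping only the letters of $w$ in positions $1,1+g_0,1+2g_0,\ldots$ and applying mixing gives

$$\mu(w)\le(\rho^{g_0})^{\lceil|w|/g_0\rceil}\le\rho^{|w|}. \tag{5}$$

For the next three lemmas, extend the source to a two-sided stationary sequence and shift time so that the $n$ observed requests are $X_{-n+1}^0$. This does not change the law of $\eta_n$. Let $W_\ell=X_{-\ell+1}^0$, and let $N_n(w)$ be the number of occurrences of $w$ in $W_n$. In this notation,

$$M_n=W_{\lceil\alpha D_n\rceil},\qquad K_n=N_n(M_n),\qquad P_n(a,b)=\Pr(b\prec_0a\mid W_n).$$

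For a given $n$, call a word $w$ *rare* if $n\mu(w)<|w|^3$.

**Lemma 4.1** *For all $n,m\ge1$ and $\ell=\lceil\alpha m\rceil$,*

$$\Pr(D_n\ge m\text{ and }W_\ell\text{ is rare})\le\kappa^2m^3\rho^{m-\ell}.$$

**Proof.** If $D_n\ge m$, there is an offset $d\in\{1,\ldots,n\}$ such that $X_i=X_{i-d}$ for $-m<i\le0$. Fix $d$ and condition on the block $y$ of $d$ letters just before $W_m$. The equations force $W_m$ to be the first $m$ letters of $yyy\cdots$. Write this word as $uw$ with $|w|=\ell$. If $w$ is rare, the conditional probability that $W_m=uw$ is at most

$$\kappa\mu(uw)\le\kappa^2\mu(u)\mu(w)\le\kappa^2\rho^{m-\ell}m^3/n$$

by (5). Average over $y$ and sum over the $n$ offsets. ∎

**Lemma 4.2** *Fix $\varepsilon>0$ and a word $v$, possibly empty. There is a constant $c$ such that, for all $n,\ell\ge1$ and every word $w$ of length $\ell$ that is not rare,*

$$\Pr\big(|N_n(wv)-n\mu(wv)|>\varepsilon n\mu(w)\ \big|\ W_\ell=w\big)\le c/\ell^2 .$$

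**Proof.** Put $\lambda=n\mu(w)\ge\ell^3$. Let $S$ count the occurrences of $wv$ in $X_{-n+1}^{-\ell}$, the part of the sample before $W_\ell$. Then $0\le N_n(wv)-S\le\ell$ and $0\le n\mu(wv)-E[S]\le2\ell+|v|$, so

$$|N_n(wv)-n\mu(wv)|\le|S-E[S]|+2\ell+|v|. \tag{6}$$

The variable $S$ is a sum of at most $n$ indicators, each of mean $\mu(wv)\le\mu(w)$. Two of them at distance $d$ have covariance at most $\mu(w)$ if $d<|wv|$, and at most $\phi(d-|wv|+1)\mu(w)$ otherwise. Hence

$$\operatorname{Var}S\le2\lambda\Big(\ell+|v|+\sum_g\phi(g)\Big)=O(\ell\lambda).$$

Conditioning on $W_\ell=w$ multiplies the mean of $(S-E[S])^2$ by at most $\kappa$. So the left side of (6) has conditional second moment $O(\ell\lambda+\ell^2)=O(\ell\lambda)$. By Chebyshev's inequality, it exceeds $\varepsilon\lambda$ with conditional probability $O(\ell/\lambda)=O(\ell^{-2})$. ∎

Both bounds are independent of $n$ and summable over the match length. A union bound therefore deals with the fact that this length depends on the data.

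**Lemma 4.3** $E[\eta_n]\to0$.

**Proof.** We use two classical facts. By Poincaré recurrence, almost surely every $W_m$ also occurs further in the past, so $D_n\to\infty$ almost surely. By Lévy's theorem, for each event $G$,

$$\Pr(G\mid W_\ell)\to Q(G):=\Pr(G\mid X_{-\infty}^0)\quad\text{almost surely as }\ell\to\infty. \tag{7}$$

Fix a word $v$ and $\varepsilon>0$. Split according to the value $m$ of $D_n$ and according to whether $W_{\lceil\alpha m\rceil}$ is rare. For every $m_0\ge1$, Lemmas 4.1 and 4.2 give

$$\Pr\left(\left|\frac{N_n(M_nv)}{n\mu(M_n)}-\frac{\mu(M_nv)}{\mu(M_n)}\right|>\varepsilon\right)\le\Pr(D_n<m_0)+\sum_{m\ge m_0}\left(\kappa^2m^3\rho^{m-\lceil\alpha m\rceil}+\frac{c}{(\alpha m)^2}\right).$$

The series converges because $0<\alpha<1$. Letting $n\to\infty$ and then $m_0\to\infty$ shows that the left side tends to $0$.

Since $|M_n|\to\infty$ almost surely, (7) gives $\mu(M_nv)/\mu(M_n)\to Q(X_1^{|v|}=v)$ almost surely. Hence $N_n(M_nv)/(n\mu(M_n))$ has the same limit in probability. For empty $v$ this says that $K_n/(n\mu(M_n))\to1$. Dividing, we obtain

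$$N_n(M_nv)/K_n\to Q(X_1^{|v|}=v)\quad\text{in probability}. \tag{8}$$

Now fix $a\ne b$. Let $V_r$ be the set of words of length $r$ that contain a $b$ with no $a$ before it. Every marker followed by a word of $V_r$ is counted in Step 3. So, by (8),

$$\tilde P_n(a,b)\ \ge\ \sum_{v\in V_r}\frac{N_n(M_nv)}{K_n}\ \to\ Q(X_1^r\in V_r)\quad\text{in probability}.$$

Also $P_n(a,b)\to Q(b\prec_0a)$ by (7). The events $\{X_1^r\in V_r\}$ increase to $\{b\prec_0a\}$, so bounded convergence gives

$$\limsup_{n\to\infty}E\big[(P_n(a,b)-\tilde P_n(a,b))^+\big]\le\Pr(b\prec_0a)-\Pr(X_1^r\in V_r),$$

and the right side tends to $0$ as $r\to\infty$. Summing over the finitely many pairs $(a,b)$ completes the proof. ∎

**Proof of Theorem 4.1.** Lemmas 3.2 and 4.3 give

$$E[A_n]\le2E[ON_n]+o(n).$$

Choose distinct pages $a_1,\ldots,a_{k+1}$ and cut the requests into blocks of length $(k+1)g_0$. By mixing, a given block has $a_i$ in position $ig_0$ for every $i$ with probability at least $(1-\phi(g_0))^k\prod_i\mu(a_i)>0$. Such a block contains $k+1$ distinct pages, so every algorithm faults in it. Hence $E[ON_n]=\Omega(n)$, and the first assertion follows.

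In particular $E[A_n]\le4E[ON_n]$ for all sufficiently large $n$, which gives the second assertion for every $\delta>0$. ∎

## 5 Concluding Remarks and Further Work

Lemma 3.2 makes no use of pattern matching or of mixing. Whenever $ON$ faults at a positive rate, any estimator that satisfies (2) and has $\sum_{t\le n}E[\eta_t]=o(n)$ yields the ratio $2+o(1)$. With exact probabilities and equal initial caches, we can start from the identity matching, so that $\Phi_0=0$. The same argument then gives $E[A_n]\le2E[ON_n]$ for every $n$, which is a short proof of the bound of Pabbaraju and Vakilian [8].

We have not bounded the speed at which $\eta_n$, or the $o(1)$ term added to $2$, tends to zero. The theorem of [9] does not require this. It would be interesting to know the true rate for Markov sources, and how far the mixing assumption can be relaxed for this particular estimator.

## References

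[1] P. Algoet. Universal Schemes for Prediction, Gambling and Portfolio Selection, *Annals of Probability*, **20**(2), 1992, 901–941.

[2] Ł. Dębowski. On the Vocabulary of Grammar-Based Codes and the Logical Consistency of Texts, arXiv:0810.3125.

[3] P. Jacquet, W. Szpankowski, and I. Apostol. A Universal Predictor Based on Pattern Matching, *IEEE Transactions on Information Theory*, **48**(6), 2002, 1462–1472.

[4] A.R. Karlin, S.J. Phillips, and P. Raghavan. Markov Paging, *SIAM Journal on Computing*, **30**(3), 2000, 906–922.

[5] I. Kontoyiannis. Asymptotic Recurrence and Waiting Times for Stationary Processes, *Journal of Theoretical Probability*, **11**, 1998, 795–811.

[6] C. Lund, S. Phillips, and N. Reingold. Paging against a Distribution and IP Networking, *Journal of Computer and System Sciences*, **58**, 1999, 222–231.

[7] G. Morvai, S. Yakowitz, and P. Algoet. Weakly Convergent Nonparametric Forecasting of Stationary Time Series, *IEEE Transactions on Information Theory*, **43**(2), 1997, 483–498.

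[8] C. Pabbaraju and A. Vakilian. New and Improved Bounds for Markov Paging, in *Proceedings of ICALP*, 2025; arXiv:2502.05511.

[9] G. Pandurangan and W. Szpankowski. A Universal Online Caching Algorithm Based on Pattern Matching, *Algorithmica*, **57**, 2010, 62–73.

[10] P.C. Shields. String Matching Bounds via Coding, *Annals of Probability*, **25**(1), 1997, 329–336.

[11] W. Szpankowski. *Average Case Analysis of Algorithms on Sequences*, Wiley, 2001.

[12] A. Vakilian. Tight Lower Bounds for Distributional Paging, arXiv:2610.40824, 2026.

[13] A. Wei. Better and Simpler Learning-Augmented Online Caching, arXiv:2005.13716, 2020.
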